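# A Short Analysis of Distributed Secondary Frequency Control in a Linear MTDC Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We simplify the analysis of two secondary frequency controllers that Andreasson, Wiget, Dimarogonas, Johansson and Andersson proposed for AC systems coupled by a multi-terminal HVDC grid. For their linear model with positive gains, one energy identity proves the full stability theorem for both controllers, without a Schur complement, LaSalle's theorem or their rank assumption. Their equilibrium theorem concerns connected networks and uniform gains, in the limit of vanishing integrator leakage or infinite consensus gain. Its displayed error bounds can fail for any number $n\ge3$ of terminals. Under the same hypotheses, a maximum principle gives a short proof of corrected bounds, in which the disturbance is measured from its mean. The original bounds, read with absolute values, follow for disturbances of one sign or of zero sum. For arbitrary disturbances they hold with an extra factor $2-2/n$, which is optimal.

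## I. Introduction

A multi-terminal HVDC (MTDC) grid can move power between AC areas that are not synchronized. If its converters respond to local frequencies, a shortage in one area can be covered by reserves in all of them. This couples the AC frequencies to the DC voltages. One must therefore show that the coupled system is stable, and estimate how far from the nominal operating point it settles.

In [2], Andreasson et al. study these questions for proportional control. In [1], they add two secondary controllers and state two theorems about them: global asymptotic stability [1, Theorem 3], and bounds on the static errors [1, Theorem 4]. The stability proof assumes nonsingular system matrices. It uses a Schur complement, together with a Lyapunov computation and LaSalle's theorem for each controller. The equilibrium argument expands in the eigenvectors of three matrices and estimates three errors separately. In [3], the authors treat richer models and a further converter controller. Stability for the second controller of [1] appears there as Corollary 3, by reference to the proof for a larger model. We know of no other treatment of the error bounds of [1].

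This paper shortens both arguments. For stability, we apply one identity to an eigenvector of the closed loop. This proves [1, Theorem 3] at full strength and yields nonsingularity as a consequence. For the equilibrium, we show that the secondary control action tends to the mean disturbance. All three errors are then determined by one linear equation, which needs one estimate.

The second theorem cannot be proved as printed, because it is false. Under its hypotheses, we prove its three displayed bounds with the disturbance measured from its mean, and with their term $n-1$ improved to $1$. We also find the best constant factor that repairs the original bounds when they are read with absolute values.

The ingredients have precedents. The weights in the energy identity come from the Lyapunov functions of [1], [2]. Testing such an identity on an eigenvector is standard for saddle point matrices; see [4]. The elimination of the frequencies at equilibrium follows [2]. Our Laplacian estimate is closely related to a triangle inequality of Chebotarev and Shamis [5] and to the trace formula for Kemeny's constant [6], [7]. No result of these papers is assumed in our proofs.

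Section II fixes notation and Section III gives the model. Section IV records the bounds stated in [1]. Section V proves the two theorems, Section VI gives the counterexample, and Section VII concludes.

## II. Preliminaries

Let $1_n$ be the all-ones vector, $e_j$ the $j$th unit vector, and $\bar x=\frac1n1_n^Tx$ the mean of $x\in\mathbb R^n$. A star denotes conjugate transposition. The Laplacian of an undirected graph with weights $w_{ij}\ge0$ acts by
$$(\mathcal Lx)_i=\sum_j w_{ij}(x_i-x_j).$$
It is symmetric and positive semidefinite, and $\mathcal L1_n=0$. For a connected graph, its eigenvalues satisfy $0=\lambda_1(\mathcal L)<\lambda_2(\mathcal L)\le\dots\le\lambda_n(\mathcal L)$.

## III. Model and Problem Setup

There are $n\ge2$ AC areas, each attached to one DC terminal. The vectors $\omega$ and $V$ contain the deviations of the frequencies and voltages from their references. They are called $\hat\omega$ and $\hat V$ in [1]. The linear model of that paper is
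$$
\begin{aligned}
J\dot\omega&=P^{\rm gen}+P^m-f,\\
V^{\rm nom}C\dot V&=-V^{\rm nom}\mathcal L_RV+f,\\
f&=K^\omega\omega-K^VV.
\end{aligned}\tag{1}
$$
Here $P^m\in\mathbb R^n$ is a constant disturbance, $P^{\rm gen}$ is the controlled generation, and $f$ is the incremental power sent into the DC grid. The inertia matrix $J$, the capacitance matrix $C$ and all gain matrices $K$ are diagonal with positive diagonal entries, and $V^{\rm nom}>0$. The Laplacian $\mathcal L_R$ belongs to the connected DC grid, weighted by the line conductances.

**Objective 1** (after [1]). The state should converge to an equilibrium at which
$$\|V\|_\infty\le e^V,\qquad \|\omega\|_\infty\le e^\omega,\qquad \|P^{\rm gen}+\bar P^m1_n\|_\infty\le e^{\rm gen}.$$
The last quantity measures the departure from equal sharing of the disturbance.

Write $K^d$ and $K^I$ for the gains $K^{\rm droop}$ and $K^{\rm droop,I}$ of [1], and put $D=K^\omega(K^V)^{-1}$. The first controller, expressed through the mean $\eta'$ of its integral states, is
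$$
P^{\rm gen}=-K^d\omega-D^{-1}K^I1_n\eta',\qquad
\dot\eta'=\tfrac1n1_n^TK^I\omega-\gamma\eta',\tag{2}
$$
with $\gamma\ge0$. The second is
$$
P^{\rm gen}=-K^d\omega-D^{-1}K^I\eta,\qquad
\dot\eta=K^I\omega-\delta\mathcal L_c\eta,\tag{3}
$$
where $\delta>0$ and $\mathcal L_c$ is the Laplacian of a connected undirected communication graph. With these controllers, (1) gives exactly the closed-loop systems (10) and (11) of [1].

As in [1], the following assumption is used only for the error bounds.

**Assumption 1.** The gains are uniform: $K^\omega=k^\omega I_n$, $K^V=k^VI_n$, $K^d=k^dI_n$ and $K^I=k^II_n$.

Under this assumption we abbreviate
$$
k=k^d+k^\omega,\qquad
\beta=\frac{k^\omega}{kV^{\rm nom}},\qquad
\varepsilon=\frac{k^dk^V}{kV^{\rm nom}},\qquad
\tau=\sum_{i=2}^n\frac1{\lambda_i(\mathcal L_R)}.
$$

## IV. Previously Stated Error Bounds

For the limits $\gamma\to0^+$ and $\delta\to\infty$, Theorem 4 of [1] asserts that $1_n^T\omega=1_n^TV=0$ and displays the bounds
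$$
\begin{aligned}
e^V_{\rm dist}&=\beta\tau\|P^m\|_\infty,\\
e^\omega_{\rm dist}&=\frac1k\Big(n-1+\frac{k^V\tau}{V^{\rm nom}}\Big)\|P^m\|_\infty,\qquad
e^{\rm gen}_{\rm dist}=k^de^\omega_{\rm dist}.
\end{aligned}\tag{4}
$$

Two details of the printed statement need comment. First, the last two bounds have $\max_iP^m_i$ in place of $\|P^m\|_\infty$. That number can be negative, so we insert absolute values. The two readings agree when $P^m\ge0$, and also in our counterexample.

Second, the sentence introducing the display names the larger voltage bound for decentralized control,
$$e^V_{\rm dec}=e^V_{\rm dist}+\frac{\beta}{\varepsilon}|\bar P^m|.$$
Corollary 1 covers this reading too.

## V. Distributed Secondary Frequency Control

Both controllers have the form
$$P^{\rm gen}=-K^d\omega-D^{-1}B\xi,\qquad \dot\xi=B^T\omega-S\xi,$$
where $B$ is real and injective and $S$ is symmetric positive semidefinite. For (2), take $\xi=\sqrt n\,\eta'$, $B=K^I1_n/\sqrt n$ and $S=\gamma$. For (3), take $\xi=\eta$, $B=K^I$ and $S=\delta\mathcal L_c$.

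### A. Stability analysis

**Theorem 1.** *The system (1), with either controller (2) or (3), has a unique equilibrium, and this equilibrium is globally exponentially stable.*

*Proof.* With $f=K^V(D\omega-V)$, consider the equations
$$
\begin{aligned}
sJ\omega&=-K^d\omega-D^{-1}B\xi-f+P^m,\\
sV^{\rm nom}CV&=-V^{\rm nom}\mathcal L_RV+f,\\
s\xi&=B^T\omega-S\xi.
\end{aligned}\tag{5}
$$
They describe eigenvectors of the system matrix when $P^m=0$, and equilibria when $s=0$. Multiply them by $\omega^*D$, $V^*$ and $\xi^*$, add, and take real parts. The terms containing $B$ cancel, leaving
$$
\begin{aligned}
\operatorname{Re}(\omega^*DP^m)={}&\operatorname{Re}(s)\,\big(\omega^*DJ\omega+V^{\rm nom}V^*CV+\xi^*\xi\big)\\
&+\omega^*DK^d\omega+f^*(K^V)^{-1}f+V^{\rm nom}V^*\mathcal L_RV+\xi^*S\xi.
\end{aligned}\tag{6}
$$
If $P^m=0$ and $\operatorname{Re}s\ge0$, every term on the right is nonnegative and must vanish. Hence $\omega=f=0$, and so $V=0$. The first line of (5) now gives $B\xi=0$, so $\xi=0$. Every eigenvalue of the system matrix therefore has negative real part, which proves both claims. ∎

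### B. Equilibrium analysis

The only estimate in the maximum norm that we need is the following.

**Lemma 1.** *If $\varepsilon>0$, $1_n^Tp=0$ and $(\mathcal L_R+\varepsilon I_n)x=p$, then $1_n^Tx=0$ and*
$$\|x\|_\infty\le\min\{\tau,1/\varepsilon\}\,\|p\|_\infty .$$

*Proof.* Put $A=\mathcal L_R+\varepsilon I_n$. Since $1_n^TA=\varepsilon1_n^T$, we have $1_n^Tx=0$. By scaling and the symmetry $p\mapsto-p$, it suffices to bound each $x_i$ from above when $\|p\|_\infty=1$. The definition of a Laplacian gives the maximum principle
$$y_l=\max_iy_i\quad\Longrightarrow\quad \varepsilon y_l\le(Ay)_l.\tag{7}$$
Taking $y=x$ gives $x_i\le1/\varepsilon$.

The matrix $G=A^{-1}(I_n-\frac1n1_n1_n^T)$ has zero row and column sums, and
$$\operatorname{tr}G=\sum_{i=2}^n\frac1{\lambda_i(\mathcal L_R)+\varepsilon}\le\tau.$$
Fix $j$ and let $y=x+nGe_j$. Then $1_n^Ty=0$, and $(Ay)_l=p_l-1\le0$ for $l\ne j$. If $y$ attains its maximum at some $l\ne j$, then (7) gives $y\le0$, so $y=0$. In every case, then, $y_j$ is a largest entry:
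$$x_i+nG_{ij}\le x_j+nG_{jj}\qquad\text{for all }i.$$
Averaging over $j$ gives $x_i\le\operatorname{tr}G\le\tau$. ∎

**Remark 1.** The bound by $\tau$ can also be derived from the triangle inequality for the entries of $(I_n+\mathcal L)^{-1}$ in [5, Proposition 4]. The last step above adapts the averaging over target states that expresses Kemeny's constant as a trace [6], [7].

**Theorem 2.** *Let Assumption 1 hold, and put $p=P^m-\bar P^m1_n$. As $\gamma\to0^+$ in (2), or $\delta\to\infty$ in (3), the equilibrium values of $V$, $\omega$ and $P^{\rm gen}$ converge to*
$$
V=\beta(\mathcal L_R+\varepsilon I_n)^{-1}p,\qquad
\omega=\frac{p+k^VV}{k},\qquad
P^{\rm gen}=-\bar P^m1_n-k^d\omega.\tag{8}
$$
*These limits satisfy $1_n^T\omega=1_n^TV=0$ and the inequalities of Objective 1 with*
$$
e^V=\beta\tau\|p\|_\infty,\qquad
e^\omega=\frac1k\Big(1+\frac{k^V\tau}{V^{\rm nom}}\Big)\|p\|_\infty,\qquad
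e^{\rm gen}=k^de^\omega.\tag{9}
$$

*Proof.* Write $P^{\rm gen}=-k^d\omega-z$. With $c=k^Vk^I/k^\omega$, the secondary action is $z=c\eta'1_n$ for (2) and $z=c\eta$ for (3). At equilibrium, (1) reads
$$P^m-z-k^d\omega=k^\omega\omega-k^VV=V^{\rm nom}\mathcal L_RV.\tag{10}$$
Solving the first equality for $\omega$ and substituting in the second gives
$$k\omega=P^m-z+k^VV,\qquad(\mathcal L_R+\varepsilon I_n)V=\beta(P^m-z).$$
Thus (8) follows once we show that $z\to\bar P^m1_n$. Taking means in (10) gives $\bar z+k^d\bar\omega=\bar P^m$.

For (2), we have $k^I\bar\omega=\gamma\eta'$. Hence $(c+\gamma k^d/k^I)\eta'=\bar P^m$, and $z\to\bar P^m1_n$.

For (3), we have $k^I\omega=\delta\mathcal L_c\eta$. Hence $\bar\omega=0$ and $\bar z=\bar P^m$. Identity (6) at $s=0$ gives $k^d\|\omega\|_2^2\le\omega^TP^m$, so $\|\omega\|_2\le\|P^m\|_2/k^d$ for every $\delta$. Therefore $\mathcal L_cz=ck^I\omega/\delta\to0$. Since the communication graph is connected, $z\to\bar P^m1_n$.

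Lemma 1 now gives $1_n^TV=0$ and $\|V\|_\infty\le\beta\tau\|p\|_\infty$. The other claims follow from (8) and $\beta\le1/V^{\rm nom}$. ∎

It remains to compare (9) with the bounds in Section IV.

**Corollary 1.** *Under Assumption 1, the limits (8) have the following properties.*

1. *The bounds (4) hold whenever $\|p\|_\infty\le\|P^m\|_\infty$. This includes the cases $P^m\ge0$, $P^m\le0$ and $1_n^TP^m=0$.*
2. *For every $P^m$, the bounds (4) hold after multiplication by $2-2/n$. In particular, they hold unchanged for $n=2$.*
3. *For every $P^m$, we have $\|V\|_\infty\le e^V_{\rm dec}$.*

*Proof.* The first claim follows by comparing (9) with (4). If $P^m$ has one sign, then $P_i^m$ and $\bar P^m$ lie in a common interval of length $\|P^m\|_\infty$. If it has zero sum, then $p=P^m$.

The second claim follows from
$$|p_i|=\frac1n\Big|\sum_{j\ne i}(P_i^m-P_j^m)\Big|\le\Big(2-\frac2n\Big)\|P^m\|_\infty.$$

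For the third, Lemma 1 gives
$$\|V\|_\infty\le\beta\min\{\tau,1/\varepsilon\}\big(\|P^m\|_\infty+|\bar P^m|\big)\le e^V_{\rm dec}.\qquad∎$$

## VI. A Counterexample

The bounds (4) can fail when one terminal is weakly connected to a tightly connected group.

**Proposition 1.** *For each $n\ge3$, there are grids, uniform gains and disturbances for which the limits (8) violate all three bounds (4). The factor $2-2/n$ in Corollary 1 cannot be reduced for any of the three.*

*Proof.* Let $t>1$. Take a complete DC grid, with conductance $1/n$ on each line at terminal 1 and conductance $(t^2-1/n)/(n-1)$ on every other line. Then $v=(n-1,-1,\dots,-1)^T$ satisfies $\mathcal L_Rv=v$. Every zero-sum vector $u$ with $u_1=0$ satisfies $\mathcal L_Ru=t^2u$. Hence $\tau=1+(n-2)t^{-2}$.

Choose
$$V^{\rm nom}=k^d=k^I=1,\qquad k^V=t,\qquad k^\omega=t^3-1,\qquad P^m=(1,-1,\dots,-1)^T.$$
Then $\varepsilon=t^{-2}$, $\beta=1-t^{-3}$ and $p=\frac2nv$. By (8),
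$$V_1=\Big(2-\frac2n\Big)\frac{1-t^{-3}}{1+t^{-2}},\qquad k\omega_1=2-\frac2n+tV_1,$$
whereas $e^V_{\rm dist}=(1-t^{-3})\tau$ and $ke^\omega_{\rm dist}=n-1+t\tau$.

As $t\to\infty$, both $V_1/e^V_{\rm dist}$ and $\omega_1/e^\omega_{\rm dist}$ tend to $2-2/n>1$. By (8), the ratio for the generation error equals the ratio for the frequency error. ∎

For instance, $n=3$ and $t=10$ give
$$V_1>1.31>1.01>e^V_{\rm dist},\qquad k\omega_1>14.5>12.1=ke^\omega_{\rm dist}.$$
Since the frequency and generation bounds fail, [1, Theorem 4] fails under either reading of its voltage bound.

**Remark 2.** The termwise estimates in [1] rely on $\|(u^TP^m)u\|_\infty\le\|P^m\|_\infty$ for eigenvectors with $\|u\|_2=1$. For $u=v/\|v\|_2$ in the example, the left side is $2-2/n$ and the right side is $1$.

## VII. Discussion and Conclusions

Identity (6) proves stability for both controllers, and also supplies the bound, uniform in $\delta$, that the consensus limit requires. With uniform gains, the two controllers share the limiting equilibrium (8). A single maximum principle then controls the voltage, frequency and generation errors.

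Formula (8) also explains the correction to [1]. The secondary layer removes the mean of the disturbance, so the remaining errors depend only on $P^m-\bar P^m1_n$. Removing the mean can increase the maximum norm by the factor $2-2/n$. These results concern the linear model (1). Error bounds for nonuniform gains, and the nonlinear relation between converter power and current, are not treated here.

## References

[1] M. Andreasson, R. Wiget, D. V. Dimarogonas, K. H. Johansson and G. Andersson. Distributed secondary frequency control through MTDC transmission systems. arXiv:1503.07358, 2015.

[2] M. Andreasson, R. Wiget, D. V. Dimarogonas, K. H. Johansson and G. Andersson. Distributed primary frequency control through multi-terminal HVDC transmission systems. arXiv:1409.8013, 2014.

[3] M. Andreasson, R. Wiget, D. V. Dimarogonas, K. H. Johansson and G. Andersson. Distributed frequency control through MTDC transmission systems. arXiv:1507.01958, 2015.

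[4] M. Benzi and G. H. Golub. A preconditioner for generalized saddle point problems. *SIAM Journal on Matrix Analysis and Applications*, 26(1):20–41, 2004.

[5] P. Chebotarev and E. Shamis. The matrix-forest theorem and measuring relations in small social groups. *Automation and Remote Control*, 58(9):1505–1514, 1997. arXiv:math/0602070.

[6] J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[7] J. J. Hunter. The role of Kemeny's constant in properties of Markov chains. arXiv:1208.4716, 2012.
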